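\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\DeclareMathOperator*{\argmax}{arg\,max}

\begin{document}
\title{Security Investment under Time-Varying and Correlated Audits: Few Installments Are Nearly Optimal}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A liability waiver tied to a security audit gives a software vendor a reason to invest, and to invest again after a failed test. Huang, Bicz\'ok and Liu showed that when the tests are independent and identical, a single investment at the start is optimal. We ask what remains of this ``one-and-done'' theorem when the tests change over time and are arbitrarily correlated. As in their model, investment is irreversible, more of it never hurts on a test, and the vendor sees only whether it passed.

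For reward $R$ and discount factor $\alpha$, we prove that some strategy with at most $k$ installments comes within $2R/(k+2)$ of the optimal utility. The constant $2$ is best possible. More precisely, the worst-case loss is $R\alpha^k\max\{1/(k+2),1-\alpha\}$ up to absolute constants, for all $k$ and $\alpha$. For independent, continuous tests that can always be failed, we give a necessary and sufficient condition for one-and-done to be exactly optimal under every cost function. Finally, for linear costs, a zero outside option, and independent tests of bounded slope, we find in closed form the largest initial investment that any dynamic audit can induce. A two-step audit with linear tests attains it.
\end{abstract}

\section{Introduction}\label{sec:intro}

The losses caused by insecure software fall mostly on its users, so vendors have weak reasons to prevent them \cite{anderson}. One remedy is to make vendors liable while offering a safe harbor to those who develop their products securely \cite{ncs}. If the safe harbor is granted through an audit, a vendor who fails can revise the product and try again. The security of the product that reaches the market then depends on how the vendor spreads its investment over these attempts.

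Huang, Bicz\'ok and Liu \cite{hbl} formulated this decision problem and solved it for \emph{static} audits, in which one test is repeated with independent errors. Their Theorem~1 states that the vendor never quits and that its cumulative investments are maximizers of one explicit function. In particular, investing once and then waiting is optimal. However, an auditor may change the test after a failure, and an auditor who misjudges a product once is likely to do so again. For independent but changing tests, their truncation bound \cite[Theorem~7]{hbl} yields a strategy with $k$ installments whose loss is of order $\alpha^kR/(1-\alpha)$. Simply ceasing to invest after $k$ rounds loses at most $\alpha^kR$. Neither estimate says anything as $\alpha\to1$, which is the relevant limit when retests are frequent. On the auditor's side, \cite{hbl} finds the best static audit with linear tests, and a two-step audit that extracts the whole reward when $R$ exceeds the marginal cost $c$ of investment. The best dynamic audit for $R\le c$ is left undetermined.

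Several other studies concern standards and repeated tests. Lam \cite{lam} combines security standards with partial liability. Bertola \cite{bertola} shows that exam retakes can lead to early attempts followed by gradual preparation. McClellan \cite{mcclellan} and Cetemen and Dilm\'e \cite{cetemen} design dynamic approval rules when quality is fixed but unknown, and Huang, Alkarmi and Liu \cite{hal} design ladders of thresholds for an agent who can improve or cheat. The closest work in method concerns batching in sequential testing, where consecutive steps of a good policy are merged to save setup costs \cite{ghuge,tan}; see \cite{unluyurt} for a review. We also merge consecutive steps, but we cap the number of batches and seek the sharp additive loss. Our proof borrows the randomly shifted grid from search theory \cite{beck} and the nonuniform spacing of levels from quantization \cite{panter}.

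We aim to extend the one-and-done theorem of \cite{hbl} beyond static audits, and to learn how much the auditor gains from the added freedom. We obtain three results.
\begin{itemize}
\item For any joint law of the tests, $k$ installments lose at most $2R/(k+2)$. We prove that the constant is asymptotically sharp, and we determine the order of the worst-case loss jointly in $k$ and $\alpha$. With one installment, the worst-case loss over all $\alpha$ is exactly $R/2$ (Theorem~\ref{thm:main}).
\item For independent continuous tests, one-and-done is exactly optimal if a permanent upgrade is never worth more later than it is at the start. We then describe all optimal strategies. If the tests can always be failed, this condition is also necessary for optimality under every cost (Theorem~\ref{thm:exact}). Static audits satisfy it with equality.
\item For linear costs, a zero outside option, and independent tests of slope at most one, a two-step linear audit maximizes the initial investment among all dynamic audits. It beats every static linear audit exactly when $\max\{\alpha,1-\alpha\}<R/c<1/(1-\alpha)$ (Theorem~\ref{thm:design}).
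\end{itemize}

Section~\ref{sec:model} sets up the model. Section~\ref{sec:vendor} treats the vendor's problem and Section~\ref{sec:design} the auditor's. Section~\ref{sec:conclusion} concludes, and the appendix proves the lower bounds.

\section{Model and Preliminaries}\label{sec:model}

We use the model of \cite{hbl} with a larger class of audits.

\subsection{Problem Description}

\subsubsection*{The Vendor}
At each date $t=0,1,\dots$ the vendor chooses a cumulative investment $x_t\ge x_{t-1}$, where $x_{-1}=0$. It pays $c_t(x):=C(x_t)-C(x_{t-1})$ and takes test $t$. A pass earns $R>0$ and ends the process. After a failure the vendor may continue or quit. Payoffs are discounted by $\alpha\in(0,1)$. Throughout, a \emph{cost} $C$ is a continuous, nondecreasing, unbounded function on $[0,\infty)$ with $C(0)=0$.

The vendor observes only the test outcomes. While the process lasts, its history is a string of failures, so a strategy that never quits is a nondecreasing sequence $x=(x_t)_{t\ge0}$. Randomizing over such sequences cannot raise the optimal utility. An \emph{installment} is a date with $x_t>x_{t-1}$. A strategy is \emph{one-and-done} if $x_t=x_0$ for all $t\geq 0$.

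\subsubsection*{The Auditor}
An \emph{audit} is a sequence of random requirements $\Theta_0,\Theta_1,\ldots$ with values in $[0,\infty]$. Test $t$ is passed if $x_t\ge\Theta_t$. The joint law of the requirements is public and does not depend on the vendor's actions, but it is otherwise arbitrary. The \emph{test functions} are $p_t(z):=\Prob(\Theta_t\le z)$.

We call an audit \emph{independent} if the $\Theta_t$ are independent, \emph{static} if they are i.i.d., and \emph{continuous} if each $p_t$ is continuous on $[0,\infty)$. The dynamic audits of \cite{hbl} are the independent continuous ones. A test that compares a score $x_t+W_t$ with a threshold $\delta_t$ has $\Theta_t=(\delta_t-W_t)_+$, and we allow any dependence among the errors $W_t$.

\subsection{Preliminaries}

Let $\tau(x)$ be the first date at which $x$ passes. With $\alpha^\infty=0$, put
\[
\Lambda(x):=\E\,\alpha^{\tau(x)},\qquad K_t(x):=\alpha^t\,\Prob(\tau(x)\ge t),\qquad w_t(x):=K_t(x)-K_{t+1}(x).
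\]
Then $w_t\ge(1-\alpha)K_t$, $\sum_{s\ge t}w_s=K_t$, and $\sum_t w_t=1$. The vendor's utility is
\begin{equation}\label{eq:utility}
U(x)=R\Lambda(x)-\sum_{t\ge0}K_t(x)c_t(x)=R\Lambda(x)-\sum_{t\ge0}w_t(x)C(x_t).
\end{equation}
Write $U^*:=\sup_xU(x)\in[0,R]$. Let $U_k^*$ be the supremum over strategies with at most $k$ installments, made at any dates.

\section{The Optimal Strategy Under a General Audit}\label{sec:vendor}

We first dispose of quitting. We then bound the loss from a limited number of installments, and finally ask when one installment at the start loses nothing.

\subsection{Quitting and Existence}

\begin{lemma}\label{lem:exist}
Under every audit the vendor has an optimal strategy that never quits.
\end{lemma}
\begin{proof}
As in \cite{hbl}, retaking the tests without further investment is free, so it is at least as good as quitting. If $c_t(x)>R$ for some $t$, freeze the investment at $x_{t-1}$ from the first such date on. This saves at least $K_tc_t$ and forfeits at most $K_tR$. We may therefore restrict attention to sequences with $c_t(x)\le R$ for all $t$, which form a compact set in the product topology. Moreover,
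\[
R-U(x)=(1-\alpha)R\sum_{t\ge0}\alpha^t\,\Prob(\tau(x)>t)+\sum_{t\ge0}K_t(x)c_t(x).
\]
By Fatou's lemma, $\Prob(\tau(x)>t)=\Prob(\Theta_s>x_s\text{ for all }s\le t)$ is lower semicontinuous in $x$. So $R-U$ is a sum of nonnegative lower semicontinuous functions, and it attains its minimum.
\end{proof}

\subsection{The Number of Installments}

To reduce the number of installments, we group dates according to the size of $K_t$, pay for each group in advance, and stop investing after the last group. Paying in advance raises the expected cost, and stopping lowers it. The next lemma chooses the groups at random so that the second effect offsets the first at every date.

Given cutoffs $1=\kappa_0\ge\kappa_1\ge\dots\ge\kappa_j>0$, define $h$ on $[0,1]$ by
\[
h(u)=\kappa_{i-1}\quad\text{if }\kappa_i<u\le\kappa_{i-1},\qquad h(u)=0\quad\text{if }u\le\kappa_j.
\]

\begin{lemma}\label{lem:cutoffs}
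For every $j\ge0$ there are random cutoffs such that
\begin{equation}\label{eq:unbiased}
\E\,h(u)\le u\quad\text{for all }u\in[0,1]
\end{equation}
and $\E\,\kappa_j\le2/(j+2)$. For $j=1$ one can have $\E\,\kappa_1=1/2$.
\end{lemma}
\begin{proof}
For $j=0$ we have $h=0$. For $j=1$, take $\kappa_1$ uniform on $(0,1)$.

Let $j\ge2$ and $n=j+2$. Take $Z$ uniform on $(0,1)$, and set $s_0=n$ and $s_i=n-i+Z$ for $1\le i\le j-1$. Thus $s_{j-1}=3+Z$. Define
\[
Q(s):=\E(s+Z)^2=s^2+s+\tfrac13,\qquad H(s):=\frac{s^2}{Q(\max\{s,3\})}.
\]
The function $H$ is continuous and increasing, with $H(0)=0$ and $H<1$. Let $\xi\in(0,n]$ be independent of $Z$, with $\Prob(\xi<s)=H(s)$ for $s\le n$ and the remaining mass at $n$. Put
\[
\kappa_i=\big(\max\{s_i,\xi\}/n\big)^2\quad(0\le i<j),\qquad \kappa_j=(\xi/n)^2 .
\]

Fix $u\in[0,1]$ and let $s=n\sqrt u$. Let $\hat s$ be the smallest $s_i$ that is at least $s$. Then $h(u)=\mathbf 1\{\xi<s\}\,\hat s^2/n^2$. Also, $\hat s$ is at most the first point of $\{3+Z,4+Z,\dots\}$ that is at least $s$, and that point has the law of $\max\{s,3\}+Z$. Hence
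\[
\E\,h(u)\le H(s)\,Q(\max\{s,3\})/n^2=u .
\]
Finally, $1-H(s)=(s+\frac13)/Q(s)\le1/s$ for $s\ge3$, and $Q(3)=37/3$. So
\[
\E\,\xi^2=\int_0^n2s\,(1-H(s))\,ds\le\Big(9-\frac{243}{74}\Big)+2(n-3)<2n ,
\]
which gives $\E\,\kappa_j\le2/n$.
\end{proof}

\begin{lemma}\label{lem:merge}
Let $x$ be a strategy of finite utility, let $m\ge0$, and let $\kappa_0,\dots,\kappa_j$ be random cutoffs satisfying \eqref{eq:unbiased}. Then some strategy $y$ with at most $m+j$ installments satisfies $U(y)\ge U(x)-R\alpha^m\,\E\,\kappa_j$.
\end{lemma}
\begin{proof}
For $t\ge m$ let $u_t=\alpha^{-m}K_t(x)$. These numbers lie in $[0,1]$ and decrease to zero. Fix a realization of the cutoffs, and let $T$ be the first $t\ge m$ with $u_t\le\kappa_j$. The sets
\[
B_i=\{t\ge m:\ \kappa_i<u_t\le\kappa_{i-1}\},\qquad 1\le i\le j,
\]
are consecutive intervals, possibly empty, that partition $\{m,\dots,T-1\}$. Define
\[
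y_t=x_t\quad(t<m),\qquad y_t=x_{\max B_i}\quad(t\in B_i),\qquad y_t=x_{T-1}\quad(t\ge T).
\]
This strategy has at most $m+j$ installments.

We have $y_t\ge x_t$ for $t<T$. So for every realization of the requirements, $\tau(x)<T$ implies $\tau(y)\le\tau(x)$. It follows that $K_t(y)\le K_t(x)$ for $t\le T$, and that
\[
\Lambda(y)\ge\Lambda(x)-K_T(x)\ge\Lambda(x)-\alpha^m\kappa_j .
\]
At the first date $s$ of a nonempty $B_i$, the strategy $y$ pays $\sum_{t\in B_i}c_t(x)$. This payment has weight $K_s(y)\le K_s(x)\le\alpha^m\kappa_{i-1}$. Therefore
\[
U(y)\ge R\Lambda(x)-R\alpha^m\kappa_j-\sum_{t<m}K_t(x)c_t(x)-\sum_{t\ge m}\alpha^mh(u_t)\,c_t(x).
\]
By \eqref{eq:unbiased}, $\E\,\alpha^mh(u_t)\le K_t(x)$. The right side thus has expectation at least $U(x)-R\alpha^m\E\,\kappa_j$, and some realization is at least as large as the expectation.
\end{proof}

Let $\Gamma_k(\alpha)$ be the supremum of $(U^*-U_k^*)/R$ over all audits, costs and rewards. We can now state the main result.

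\begin{theorem}\label{thm:main}
Let $k\ge1$, $\alpha\in(0,1)$ and $\theta:=\max\{1/(k+2),\,1-\alpha\}$.
\begin{enumerate}
\item[(1)] Under every audit and every cost, some strategy that never quits and has at most $k$ installments has utility at least
\[
U^*-R\min_{0\le m\le k}\frac{2\alpha^m}{k-m+2}\ \ge\ U^*-\frac{2R}{k+2}.
\]
\item[(2)] The worst-case loss satisfies
\[
\tfrac1{700}\,\theta\alpha^k\le\Gamma_k(\alpha)\le2e\,\theta\alpha^k .
\]
\item[(3)] Over all discount factors, $\sup_\alpha\Gamma_1(\alpha)=1/2$ and
\[
\frac{2}{k+2+\sqrt{8k}}\le\sup_\alpha\Gamma_k(\alpha)\le\frac2{k+2}.
\]
\end{enumerate}
The lower bounds hold even if $\Gamma_k$ is restricted to independent continuous audits and linear costs.
\end{theorem}
\begin{proof}
Apply Lemma~\ref{lem:merge} to an optimal strategy, using the cutoffs of Lemma~\ref{lem:cutoffs} with $j=k-m$. This proves (1) and the upper bounds in (3).

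For the upper bound in (2), take $j=\min\{k,\lfloor\alpha/(1-\alpha)\rfloor\}$. Then $j+2\ge1/\theta$. Since $\log(1/\alpha)\le(1-\alpha)/\alpha$, we also have $\alpha^{-j}\le e$. Hence $2\alpha^{k-j}/(j+2)\le2e\theta\alpha^k$. The lower bounds are proved in the appendix.
\end{proof}

Thus fewer than $2/\varepsilon$ installments bring the vendor within $\varepsilon R$ of its optimum, however patient it is and however the tests are related. By (3), the constant $2$ cannot be lowered as $\varepsilon\to0$. The bound also bears on participation. If opting into the audit beats the outside option by at least $2R/(k+2)$, then a vendor who can revise its product only $k$ times is still willing to opt in.

\subsection{Exact Optimality of One-and-Done}

Consider now an independent continuous audit, and define
\[
\Lambda_t(z):=\sum_{j\ge0}\alpha^jp_{t+j}(z)\prod_{0\le i<j}\big(1-p_{t+i}(z)\big).
\]
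This is the discounted pass probability of a vendor who reaches date $t$ and holds the level $z$ from then on. It is continuous and nondecreasing in $z$. Put
\[
G(z):=R\Lambda_0(z)-C(z),\qquad D_t(z):=\Lambda_0(z)-\Lambda_t(z).
\]
The one-and-done strategy at level $z$ has utility $G(z)$, and $G$ attains its maximum. The next identity comes from the telescoping argument behind the performance difference lemma \cite{kakade}.

\begin{lemma}\label{lem:identity}
Under an independent continuous audit, every strategy $x$ satisfies
\begin{equation}\label{eq:identity}
U(x)=\sum_{t\ge0}w_t(x)G(x_t)-R\sum_{t\ge1}K_t(x)\big[D_t(x_t)-D_t(x_{t-1})\big].
\end{equation}
\end{lemma}
\begin{proof}
Let $x^{(t)}$ follow $x$ through date $t$ and stay at $x_t$ afterwards. By independence,
$\Lambda(x^{(t)})-\Lambda(x^{(t-1)})=K_t(x)[\Lambda_t(x_t)-\Lambda_t(x_{t-1})]$ for $t\ge1$. Since $\Lambda(x^{(t)})\to\Lambda(x)$,
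\[
\Lambda(x)=\Lambda_0(x_0)+\sum_{t\ge1}K_t(x)\big[\Lambda_t(x_t)-\Lambda_t(x_{t-1})\big].
\]
Summation by parts gives the same expression for $\sum_tw_t(x)\Lambda_0(x_t)$, with $\Lambda_0$ in place of each $\Lambda_t$. Subtract the two and use \eqref{eq:utility}.
\end{proof}

\begin{theorem}\label{thm:exact}
Let the audit be independent and continuous.
\begin{enumerate}
\item[(1)] Suppose every $D_t$ is nondecreasing. Then for every cost, $U^*=\max G$ and a one-and-done strategy is optimal. A sequence $x$ is optimal if and only if, at every date with $K_t(x)>0$, we have $x_t\in\argmax G$ and $D_t(x_t)=D_t(x_{t-1})$.
\item[(2)] Suppose $p_t(z)<1$ for all $t$ and $z$, and some $D_t$ is not nondecreasing. Then there is a strictly increasing cost under which no one-and-done strategy is optimal.
\end{enumerate}
\end{theorem}
\begin{proof}
(1) The first sum in \eqref{eq:identity} is at most $\max G$, and every term of the second is nonnegative. Since $w_t>0$ exactly when $K_t>0$, we have $U(x)=\max G$ exactly under the stated conditions. A constant sequence in $\argmax G$ meets them.

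(2) Choose $t\ge1$ and $y<z$ with $D_t(y)>D_t(z)$. For $\varepsilon>0$ let
\begin{equation}\label{eq:flatcost}
C(u)=R\big(\Lambda_0(u)-\Lambda_0(0)\big)+\varepsilon u .
\end{equation}
Then $G(u)=\max G-\varepsilon u$. Let $x$ equal $y$ before date $t$ and $z$ from date $t$ on. By \eqref{eq:identity},
\[
U(x)\ge\max G-\varepsilon z+RK_t(x)\big[D_t(y)-D_t(z)\big].
\]
Here $K_t(x)$ is positive and does not depend on $\varepsilon$. So $U(x)>\max G$ for small $\varepsilon$.
\end{proof}

The condition in (1) says that $\Lambda_t(z)-\Lambda_t(y)\le\Lambda_0(z)-\Lambda_0(y)$ for $y<z$. In words, a permanent upgrade is worth the most at the start. For a static audit, $D_t=0$ and $G=Rp/(1-\alpha+\alpha p)-C$. We then recover Theorem~1 of \cite{hbl} for our class of costs.

\begin{example}[Growing leniency]
Suppose a failed test is overturned with a probability that grows over time. That is, $1-p_t=\beta_t(1-p)$ for a continuous test function $p$ and $1\ge\beta_0\ge\beta_1\ge\dots\ge0$. Then
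\[
D_t(z)=-(1-\alpha)\sum_{j\ge0}\alpha^j\big(1-p(z)\big)^{j+1}\big(\beta_0\cdots\beta_j-\beta_t\cdots\beta_{t+j}\big)
\]
is nondecreasing. One-and-done is therefore optimal for every cost, whatever the shape of $p$.
\end{example}

In two other natural classes, only static audits have this property. This explains why a statement covering all audits has to allow some loss.

\begin{corollary}\label{cor:rigid}
Consider a continuous audit with almost surely finite requirements. Suppose that either
\begin{enumerate}
\item[(a)] it is independent, $p_t(z)<1$ for all $t$ and $z$, and $p_t(0)$ does not depend on $t$; or
\item[(b)] the requirements are i.i.d.\ conditionally on a hidden variable $\omega$.
\end{enumerate}
Then a one-and-done strategy is optimal for every cost if and only if the audit is static.
\end{corollary}
\begin{proof}
Static audits have the property by Theorem~\ref{thm:exact}-(1). We prove the converse.

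(a) By Theorem~\ref{thm:exact}-(2), each $D_t$ is nondecreasing. Also $D_t(0)=0$, and $D_t(z)\to0$ as $z\to\infty$. Hence $\Lambda_t=\Lambda_0$ for all $t$. The recursion $\Lambda_t=p_t+\alpha(1-p_t)\Lambda_{t+1}$ gives $p_t=(1-\alpha)\Lambda_0/(1-\alpha\Lambda_0)$, which does not depend on $t$.

(b) Let $q_\omega(z)=\Prob(\Theta_0>z\mid\omega)$ and $\lambda_\omega=(1-q_\omega)/(1-\alpha q_\omega)$. The discounted pass probability at a constant level $z$ is $\Lambda_0(z):=\E\,\lambda_\omega(z)$. It is continuous because the requirements have no atoms in $(0,\infty)$. Use the cost \eqref{eq:flatcost}, and again let $G=R\Lambda_0-C$. For $y<z$, the strategy $x=(y,z,z,\dots)$ satisfies
\begin{align*}
U(x)&=G(y)+\alpha R\,\E\big[q_\omega(y)(\lambda_\omega(z)-\lambda_\omega(y))\big]-\alpha\,\E[q_\omega(y)]\big(C(z)-C(y)\big)\\
&\ge\max G-\varepsilon z+\alpha R\operatorname{Cov}\big(q_\omega(y),\,\lambda_\omega(z)-\lambda_\omega(y)\big).
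\end{align*}
If the audit is not static, $q_\omega(y)$ is not almost surely constant for some $y$. As $z\to\infty$, the covariance tends to $\operatorname{Cov}(q_\omega(y),-\lambda_\omega(y))$. This is positive because $\lambda_\omega$ is a strictly decreasing function of $q_\omega$. Taking $z$ large and then $\varepsilon$ small gives $U(x)>\max G$.
\end{proof}

\section{Designing the Optimal Dynamic Audit}\label{sec:design}

We turn to the auditor's problem of \cite[Section~V]{hbl}. The cost is $C(z)=cz$ and the outside utility is zero, so the vendor is always willing to participate. We divide all payoffs by $c$ and write $r=R/c$.

\subsection{Tests of Bounded Slope}

Call an audit \emph{admissible} if it is independent and every $p_t$ is $1$-Lipschitz. This includes every sequence of the linear tests $p^b(z):=\min\{1,(z-b)_+\}$, $b\ge0$, used in \cite{hbl}. A \emph{two-step linear audit} $(b',b)$ uses $p^{b'}$ once and $p^b$ ever after. An investment is \emph{incentivizable} if it is the initial investment $x_0$ of an optimal strategy under some admissible audit. As in \cite{hbl}, ties are thus resolved in the auditor's favor. Every product released under that strategy carries at least the investment $x_0$.

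Let $V(y)\in[0,r]$ be the vendor's optimal continuation utility at date $1$ when $y$ is already sunk. The optimal initial investments are the maximizers of
\[
J(y):=\varphi\big(p_0(y),V(y)\big)-y,\qquad\text{where }\ \varphi(p,v):=rp+\alpha(1-p)v .
\]
On $[0,1]\times[0,r]$, the function $\varphi$ is nondecreasing in both arguments and takes values in $[0,r]$. Put $\mu:=1-(1-r)/\alpha$. The next lemma reduces an infinite sequence of tests to two numbers.

\begin{lemma}\label{lem:necessary}
Let $x>0$ maximize $J$ under an admissible audit. Put $p=p_0(x)$ and $v=V(x)$. Then
\begin{equation}\label{eq:global}
x\le\varphi(p,v)-\varphi\big((p-x)_+,(v-x)_+\big).
\end{equation}
If $r<1$, then also $0<p+v\le\mu$.
\end{lemma}
\begin{proof}
Let $0<d\le x$. The slope bound gives $p_0(x-d)\ge(p-d)_+$. A vendor at level $x-d$ can pay $d$ to catch up, or can stop investing, so $V(x-d)\ge(v-d)_+$. Thus $J(x)\ge J(x-d)$ implies
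\[
d\le\varphi(p,v)-\varphi\big((p-d)_+,(v-d)_+\big).
\]
Taking $d=x$ gives \eqref{eq:global}. Now let $r<1$. The right side is at most $\alpha d$ if $p=0$, and at most $rd$ if $v=0$. Hence $p,v>0$. For small $d$ the right side equals $d\,[r+\alpha(1-p-v+d)]$. Dividing by $d$ and letting $d\to0$ gives $p+v\le\mu$.
\end{proof}

\subsection{The Largest Incentivizable Investment}

\begin{theorem}\label{thm:design}
The largest investment incentivizable by an admissible audit is
\[
x^*=\begin{cases}
0, & r\le1-\alpha,\\[2pt]
x_{\mathrm s}:=\big(r-\sqrt{(1-\alpha)r}\,\big)/\alpha, & 1-\alpha<r\le\alpha,\\[2pt]
x_{\mathrm d}:=1-\sqrt{(1-r)/\alpha}, & \max\{\alpha,1-\alpha\}<r<1,\\[2pt]
r, & r\ge1 .
\end{cases}
\]
It is attained by a static linear audit in the first two cases, and by a two-step linear audit in the last two.
\end{theorem}
\begin{proof}
If $r\le1-\alpha$, then $\mu\le0$, and Lemma~\ref{lem:necessary} excludes every $x>0$.

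If $r\ge1$, then \eqref{eq:global} gives $x\le r$. Under the two-step audit $(r-1,2r)$, we have $V(y)=0$ for $y\le r$. So $J(y)=rp_0(y)-y\le0$ for $y\le r$, with equality at $y=r$, and $J(y)=r-y<0$ for $y>r$. This case follows the idea of \cite[Proposition~5]{hbl}.

From now on let $1-\alpha<r<1$, so that $0<\mu<r$. Define
\begin{align*}
f_{\mathrm s}(x)&:=\varphi(\mu-x,x)-x=\alpha x^2-2rx+\mu r,\\
f_{\mathrm d}(x)&:=\varphi(x,\mu-x)-x=\alpha(x^2-2x+\mu).
\end{align*}
Both functions decrease strictly on $[0,\mu]$, equal $\alpha\mu^2/4$ at $\mu/2$, and are negative at $\mu$. Their zeros in $(\mu/2,\mu)$ are given by the formulas for $x_{\mathrm s}$ and $x_{\mathrm d}$. Since $f_{\mathrm d}(x)-f_{\mathrm s}(x)=(r-\alpha)(2x-\mu)$, we have $x_{\mathrm d}>x_{\mathrm s}$ exactly when $r>\alpha$. It remains to show that $x^*=\max\{x_{\mathrm s},x_{\mathrm d}\}$.

\emph{Upper bound.} Let $x>\mu/2$ be incentivizable, with $p$ and $v$ as in Lemma~\ref{lem:necessary}. Then $x\le rp+\alpha v<\mu$, and at most one of $p,v$ exceeds $x$. If $p>x$, the right side of \eqref{eq:global} is $rx+\alpha(1-p)v\le\varphi(x,v)$. If $v>x$, it is $rp+\alpha x-\alpha pv\le\varphi(p,x)$. Otherwise it is $\varphi(p,v)$. In every case,
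\[
x\le\varphi(p',v')\quad\text{for some }p',v'\in[0,x]\text{ with }p'+v'\le\mu .
\]
Since $2x>\mu$, we may increase $p'$ and $v'$ within $[0,x]$ until $p'+v'=\mu$. The function $p'\mapsto\varphi(p',\mu-p')$ is convex, so on $[\mu-x,x]$ it is largest at an endpoint. Hence $f_{\mathrm s}(x)\ge0$ or $f_{\mathrm d}(x)\ge0$, that is, $x\le\max\{x_{\mathrm s},x_{\mathrm d}\}$.

\emph{Attaining $x_{\mathrm s}$.} Let $g(p)=rp/(1-\alpha+\alpha p)$ and $\pi=\mu-x_{\mathrm s}\in(0,x_{\mathrm s})$. Then $1-\alpha+\alpha\pi=\sqrt{(1-\alpha)r}$, so $g(\pi)=x_{\mathrm s}$ and $g'(\pi)=1$. By concavity, $g(p)\le x_{\mathrm s}+p-\pi$.

Fix $\beta\ge0$, and consider the static audit with test $p^b$, where $b=\beta+x_{\mathrm s}-\pi$. Here $G(z)=g(p^b(z))-z$. For $z<b$ we have $G(z)=-z$. For $z\ge b$ we have $G(z)\le-\beta$, with equality at $z=\beta+x_{\mathrm s}$. When $\beta=0$, Theorem~\ref{thm:exact} shows that this audit incentivizes $x_{\mathrm s}$. It is the static audit of \cite[Proposition~4]{hbl}.

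\emph{Attaining $x_{\mathrm d}$.} Take $\beta=x_{\mathrm d}^2$, and use the two-step audit $(0,b)$ with $b$ as above. Theorem~\ref{thm:exact}, applied from the sunk level $y$, gives $V(y)=y+\max_{z\ge y}G(z)$. Hence $V(y)\le(y-\beta)_+$, with equality for $y\le\beta+x_{\mathrm s}$. Equality holds at $y=x_{\mathrm d}$, because $x_{\mathrm d}-\beta=\mu-x_{\mathrm d}<\mu/2<x_{\mathrm s}$.

For $y\le\beta$ we have $J(y)=-(1-r)y\le0$. For $y>1$ we have $J(y)=r-y<0$. For $\beta\le y\le1$, the identity $1-r=\alpha(1-x_{\mathrm d})^2$ gives
\[
J(y)\le-(1-r)y+\alpha(1-y)(y-x_{\mathrm d}^2)=-\alpha(y-x_{\mathrm d})^2,
\]
with equality at $y=x_{\mathrm d}$. So $x_{\mathrm d}$ maximizes $J$.
\end{proof}

By \cite[Proposition~4]{hbl}, the best static linear audit incentivizes $0$ for $r\le1-\alpha$, the amount $x_{\mathrm s}$ for $1-\alpha<r<1/(1-\alpha)$, and $r$ for larger $r$. Dynamic audits therefore do strictly better exactly when
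\[
\max\{\alpha,1-\alpha\}<R/c<1/(1-\alpha).
\]
For example, at $\alpha=0.5$ and $R/c=0.9$ the investment rises from about $0.458$ to about $0.553$. Further changes of test, or nonlinear tests with the same slope bound, bring no additional gain. In the third case of the theorem, the optimal audit has the vendor pay in two installments. It invests $x_{\mathrm d}$, passes the first test with probability $x_{\mathrm d}$, and after a failure raises its investment to $x_{\mathrm d}^2+x_{\mathrm s}$.

\section{Conclusion}\label{sec:conclusion}

The one-and-done theorem for static audits extends to changing and correlated tests in a quantitative form. A vendor limited to $k$ installments loses at most $2R/(k+2)$, and the constant is asymptotically sharp. For independent continuous tests that can always be failed, we identified exactly when one-and-done is optimal for every cost. For independent tests of bounded slope, linear costs and a zero outside option, two steps suffice for the auditor.

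The exact value of $\sup_\alpha\Gamma_k(\alpha)$ for $k\ge2$ remains open. So does the auditor's problem for Gaussian threshold tests and for correlated tests.

\appendix[Proofs of the Lower Bounds in Theorem \ref{thm:main}]

Throughout, $R=1$ and $C(z)=z$. A \emph{ladder audit} is specified by levels $0<a_0<\dots<a_{N-1}$ and probabilities $\eta_0,\dots,\eta_{N-1}$. Independently for $t<N$, the requirement $\Theta_t$ equals $a_t$ with probability $\eta_t$ and is infinite otherwise. For $t\ge N$ it is infinite. We write $a$ for the strategy that climbs the ladder, with $a_{-1}=0$ and $a_t=a_{N-1}$ for $t\ge N$.

It suffices to prove the bounds for ladder audits, although they are not continuous. To see this, fix $0<\varepsilon<a_0$ and replace the jump of $p_t$ by a linear ramp on $[a_t-\varepsilon,a_t]$. This leaves $U(a)$ unchanged. Given a strategy for the ramp audit, add $\varepsilon$ to each of its positive entries. The new strategy has the same installment dates and pays $\varepsilon$ more at the first of them. It passes each ladder test with at least the probability with which the old strategy passed the ramp test. So the ramps raise $U_k^*$ by at most $\varepsilon$, and we may let $\varepsilon\to0$.

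\subsection{Proof of the Lower Bound in Part (2)}

Let $n=\lfloor1/\theta\rfloor$ and $N=k+n$. Since $1/\theta=\min\{k+2,1/(1-\alpha)\}\ge1$, we have
\[
n\ge\frac1{2\theta},\qquad N\le2(k+2),\qquad \alpha^{n-1}\ge\alpha^{\alpha/(1-\alpha)}\ge\frac1e .
\]
For $t<N$, set
\[
\eta_t=\frac\theta4\,\alpha^{N-1-t},\qquad a_t-a_{t-1}=\frac{\eta_t}4 .
\]
Then $\sum_t\eta_t\le\frac\theta4\min\{N,1/(1-\alpha)\}\le\frac12$. So any product of distinct factors $1-\eta_t$ is at least $\frac12$.

Write $K_t=K_t(a)$ and $w_t=w_t(a)$. We claim that
\begin{equation}\label{eq:weights}
K_t\eta_t\ge\frac\theta8\,\alpha^{N-1}\quad(0\le t<N),\qquad w_{t-1}\ge\frac\theta4\,K_t\quad(1\le t<N).
\end{equation}
The first inequality follows from $K_t\ge\alpha^t/2$. For the second,
\[
w_{t-1}=K_{t-1}(1-\alpha+\alpha\eta_{t-1})\ge K_t\Big(1-\alpha+\frac\theta4\,\alpha^N\Big).
\]
If $\theta=1-\alpha$, the bracket is at least $\theta$. Otherwise $\theta N\le2$, and $\alpha^N\ge1-N(1-\alpha)$ shows that it is at least $\theta/4$.

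Let $y$ be any strategy, and let $M=\{t<N:y_t<a_t\}$ be the set of tests it misses. We always have $\tau(a)\le\tau(y)$. If $t\in M$ and $\Theta_t$ is the only finite requirement, then $a$ earns $\alpha^t$ and $y$ earns nothing. These events are disjoint, so
\begin{equation}\label{eq:reward}
\Lambda(a)-\Lambda(y)\ge\sum_{t\in M}K_t\eta_t\prod_{t<s<N}(1-\eta_s)\ge\frac12\sum_{t\in M}K_t\eta_t .
\end{equation}
Since $K_t(y)\ge K_t$, the expected cost of $y$ is at least $\sum_tK_t(y_t-y_{t-1})=\sum_tw_ty_t$. The expected cost of $a$ is $\sum_tw_ta_t$.

Every $s\le\min\{t,N-1\}$ with $a_s>y_t$ belongs to $M$. Hence $(a_t-y_t)_+\le\sum_{s\in M,\,s\le t}\eta_s/4$, and so
\[
\sum_tw_t(a_t-y_t)_+\le\frac14\sum_{s\in M}K_s\eta_s .
\]
Together with \eqref{eq:reward}, this gives
\begin{equation}\label{eq:regret}
U(a)-U(y)\ge\frac14\sum_{t\in M}K_t\eta_t+\sum_{t\ge0}w_t(y_t-a_t)_+ .
\end{equation}

Now let $y$ have at most $k$ installments. At least $n$ dates $t<N$ are not installments. If such a date lies in $M$, it contributes $K_t\eta_t/4$ to the first sum in \eqref{eq:regret}. If it does not, then $t\ge1$ and $y_{t-1}=y_t\ge a_t$, so term $t-1$ of the second sum is at least $w_{t-1}\eta_t/4$. By \eqref{eq:weights}, either contribution is at least $\theta^2\alpha^{N-1}/128$. Different dates use different terms. Therefore
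\[
U(a)-U(y)\ge\frac{n\theta^2\alpha^{N-1}}{128}\ge\frac{\theta\alpha^k}{256e}>\frac{\theta\alpha^k}{700}.
\]
This proves the lower bound in (2).\hfill$\Box$

\subsection{Proof of the Lower Bounds in Part (3)}

Let $S:[0,A]\to(0,1]$ be continuous and strictly decreasing, with $S(0)=1$. Put $\delta=A/N$. Consider the ladder with $a_t=(t+1)\delta$ and $1-\eta_t=S(a_t)/S(a_{t-1})$.

Investing above $A$ or after date $N-1$ is useless, so we discard such strategies. For each remaining strategy, the utility differs from its undiscounted value by at most $(1-\alpha^N)(1+A)$. As we may let $\alpha\to1$ with $N$ fixed, it suffices to compare undiscounted utilities.

The strategy $a$ has undiscounted utility $1-S(A)-\delta\sum_{t<N}S(t\delta)$. Now take a strategy with at most $k$ installments, and list its successive levels as $0=l_0\le l_1\le\dots\le l_k$. As long as its investment is at most $l$, the probability that it has not passed is at least $\prod_{t:\,a_t\le l}(1-\eta_t)\ge S(l)$. Its undiscounted utility is thus at most $1-L_k$, where
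\[
L_k:=\inf_{0=l_0\le l_1\le\dots\le l_k\le A}\Big[\sum_{i=1}^k(l_i-l_{i-1})S(l_{i-1})+S(l_k)\Big].
\]
Letting $\alpha\to1$ and then $N\to\infty$, we obtain
\begin{equation}\label{eq:limit}
\sup_\alpha\Gamma_k(\alpha)\ge L_k-S(A)-\int_0^AS(z)\,dz .
\end{equation}

For $k=1$, take $S(z)=1-z$, so that $L_1=1$. As $A\to1$, the right side of \eqref{eq:limit} tends to $1/2$.

For general $k$, take $S(z)=e^{-\lambda z}$ with $\lambda>1$. Dropping the constraint $l_k\le A$ gives $L_k\ge\ell_k$, where $\ell_0=1$ and
\[
\ell_j=\min_{l\ge0}\big(l+e^{-\lambda l}\ell_{j-1}\big).
\]
Put $z_j=\lambda\ell_j-1$, so $z_0=\lambda-1>0$. If $z_{j-1}>0$, the minimum is attained at $l=\lambda^{-1}\log(1+z_{j-1})$, and $z_j=\log(1+z_{j-1})>0$. The inequality $\log(1+z)\ge2z/(2+z)$ for $z\ge0$ gives $1/z_j\le1/z_{j-1}+1/2$. Letting $A\to\infty$ in \eqref{eq:limit}, we find
\[
\sup_\alpha\Gamma_k(\alpha)\ge\ell_k-\frac1\lambda=\frac{z_k}\lambda\ge\frac1{\lambda\big(k/2+1/(\lambda-1)\big)} .
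\]
With $\lambda=1+\sqrt{2/k}$, the right side equals $2/(k+2+\sqrt{8k})$.\hfill$\Box$

\end{document}
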